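# Learning Dynamic Treatment Regimes from Data of Unknown Bias: An Auditing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational records predict the value of every dynamic treatment regime (DTR), but the prediction may be confounded. Existing causal learners therefore use the records through causal bounds. These reflect the worst confounding the data allow, and they can be useless even when no confounding is present. We show that a learner can pay for the *actual* bias $\rho$ instead, without knowing it and without weakening its worst-case guarantee. For every causal diagram we obtain regret
$$\tilde O\big(\min\{\sqrt{DT},\ \sqrt{CT}+\sqrt C\rho T\}\big)$$
over $T$ episodes. Here $D$ is the size of the largest transition table and $C$ is at most the number of treatment sequences. For DTRs with no structural restrictions we determine the optimal trade-off up to logarithmic factors. Among learners with worst-case regret $B$, the least possible regret on unbiased data is $\tilde\Theta(AT/B)$, where $A$ is an explicit function of the sizes and order of the treatments and covariates. With $n$ stages and $k$-valued variables, one algorithm achieves $\tilde O(\min\{k^n\sqrt T,\ \sqrt T+\rho T\})$. Accurate records thus remove the exponential dependence on the number of stages, even when nothing in the diagram or the data certifies their accuracy.

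## 1. Introduction

A dynamic treatment regime (Murphy, 2003) chooses each of a patient's treatments from the history recorded so far. The number of histories grows exponentially with the number of stages, so finding a good regime by experiment is expensive. Observational records are plentiful, and the g-formula (Robins, 1986) turns them into a predicted value for each regime. If physicians acted on unrecorded information, however, that prediction may be wrong.

Zhang & Bareinboim (2019; 2020) developed online learners for this setting. Their `OFU-DTR` algorithm has regret $\tilde O(\sqrt{DT})$, where the causal diagram determines $D$. They incorporate the records through *causal bounds* on the transition probabilities: bounds of width $w$ cap the contribution of a transition to the regret at $wT$. See Bareinboim et al. (2026) for a recent account, and Alvarez & Ferrando (2026) for sharp bounds under contemporaneous confounding. The width measures how biased the records *could* be. For a single confounded treatment without an instrument, $w\ge1$ and the cap is vacuous, even if the physicians in fact tossed coins.

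One would like a learner that gains from accurate records and is not harmed by inaccurate ones. Results on multi-armed bandits suggest that this is impossible. With $K$ arms, regret $B'$ against a favored arm forces worst-case regret of order $KT/B'$ (Lattimore, 2015). Cheung & Lyu (2024) prove a corresponding impossibility for offline data of unknown bias, and Bilodeau et al. (2022) prove one for uncertain causal structure.

We show that covariates change this conclusion. Learning a regime requires data on nearly every history. Discovering that a prediction is harmful requires finding only one error, and harmful errors are spread over many histories, because a regime cannot choose which covariates occur. Our contributions are the following. (1) We reduce learning with data of unknown bias to a testing problem, which we call an *audit* (Alg. 1). (2) We construct an audit for every causal diagram. On unbiased data its regret depends on the covariate domains only through logarithms (Thm. 1). (3) For unrestricted DTRs we give a sharper audit and a matching lower bound against all adaptive learners (Thms. 2 and 3). To our knowledge, these are the first regret guarantees for DTRs that improve with the actual, unknown degree of confounding. Proofs are in Appendices A–C.

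Several ideas come from earlier work. Golowich & Moitra (2022) study Q-learning with untrusted predictions, and Choo et al. (2024) test advice before following it in online matching. Foster et al. (2019) and Kong et al. (2020) use the fact that, in linear contextual bandits, a value can be estimated faster than a policy can be learned. Our tools include identity testing (Paninski, 2008; Daskalakis et al., 2018), optimal design (Kiefer & Wolfowitz, 1960), coverability (Xie et al., 2023), Levin's multiscale search (see Goldreich, 2014), and the second moment method on trees (Lyons, 1992).

### 1.1. Preliminaries

The environment is a structural causal model (SCM) $M$ with a known diagram $\mathcal G$ (Pearl, 2000). Its observed variables $\boldsymbol V$ are treatments $\boldsymbol X=(X_1,\dots,X_n)$ and covariates $\boldsymbol S=(S_1,\dots,S_m)$, interleaved in a topological order. The last variable $S_m=Y$ is a binary outcome. We write $\mathcal D_{\boldsymbol W}$ for the domain of $\boldsymbol W$. Each variable has finitely many values, and at least two.

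A regime $\sigma$ chooses each treatment as a function of all earlier variables. Its value is $V(\sigma)=E_\sigma[Y]$. In episode $t$ the learner runs a regime $\sigma^t$ and observes $\boldsymbol V$. Its regret is
$$R(T,M)=E\sum_{t=1}^T\Big(\max_\sigma V(\sigma)-V(\sigma^t)\Big).$$
The notation $\tilde O$ hides a fixed polynomial in $\log(T|\mathcal D_{\boldsymbol V}|)$, and hence in $n$ and $m$.

Let $\boldsymbol Z_k$ consist of the c-component of $S_k$ in the subgraph on $S_1,\dots,S_k$, together with the parents of that component in $\mathcal G$, and with $S_k$ removed. Put $D=\max_k|\mathcal D_{\boldsymbol Z_k\cup\{S_k\}}|$. We use two results of Zhang & Bareinboim (2020).

First, there are transition tables $\theta_k$ such that
$$P_{\boldsymbol x}(\boldsymbol s)=\prod_{k=1}^m\theta_k(s_k\mid\boldsymbol z_k)\tag{1}$$
(their Corol. 1, after Tian, 2002). Under $\sigma$, each trajectory $(\boldsymbol x,\boldsymbol s)$ consistent with $\sigma$ has probability $P_{\boldsymbol x}(\boldsymbol s)$.

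Second, `OFU-DTR` run on the factorization (1) has regret $\tilde O(\sqrt{DT})$ in every $M$ (their Thm. 3). Since we count $Y$ as a covariate, their assumption of a known outcome function holds trivially.

## 2. Auditing an Observational Prediction

The learner is given the observational distribution $P(\boldsymbol v)$. It forms the tables $\hat\theta_k=P(s_k\mid\boldsymbol z_k)$, completed arbitrarily where undefined, and substitutes them in (1). Hats denote quantities in this predicted model. Let $\hat\sigma$ be its optimal regime, computed by backward induction, and let
$$\hat\Delta(\sigma)=\hat V(\hat\sigma)-\hat V(\sigma).$$
Our upper bounds hold for any tables $\hat\theta_k$, including finite-sample estimates.

**Definition 1 (Bias).** The bias $\rho\in[0,\infty]$ is the least number such that $|P_{\boldsymbol x}(\boldsymbol s)-\hat P_{\boldsymbol x}(\boldsymbol s)|\le\rho\hat P_{\boldsymbol x}(\boldsymbol s)$ for all $\boldsymbol x,\boldsymbol s$.

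If $P$ is positive and the physicians used only recorded history and independent randomization, then $\rho=0$. The learner knows neither $\rho$ nor a bound on it.

Let $\Pi_\epsilon=\{\sigma:\hat\Delta(\sigma)\le4\epsilon\}$. Call the prediction *$\epsilon$-accurate* if $|V(\sigma)-\hat V(\sigma)|\le\epsilon$ for all $\sigma\in\Pi_\epsilon$.

**Definition 2 (Audit).** An audit takes $\epsilon\in[1/(2T),1]$, draws a list of regimes in advance, runs one per episode, and may raise an alarm. It has *cost* $A$ and *sensitivity* $\Gamma\ge1$ if:

- (a) the list has length $\tilde O(D/\epsilon^2)$, and the expected sum of $\hat\Delta$ over the list is $\tilde O(A/\epsilon)$;
- (b) when the prediction is not $\epsilon$-accurate, an alarm occurs by the end of the list with probability at least $1-1/T$;
- (c) when $\rho\le\epsilon/\Gamma$, an alarm occurs in the first $T$ episodes with probability at most $1/T$.

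> **Algorithm 1** `Audit-DTR`
>
> **Input:** an audit and a regret budget $B\le T$. Stop when $T$ episodes have been used.
> 1. For $l=1,\dots,\lceil\log_2(T/B)\rceil$, run the audit with $\epsilon=2^{-l}$.
> 2. At the first alarm, switch permanently to a fresh run of `OFU-DTR`.
> 3. If all audits finish without an alarm, follow $\hat\sigma$.

**Lemma 1.** *Given an audit of cost $A\in[1,D]$ and sensitivity $\Gamma$, and a budget $\sqrt{DT}\le B\le T$, `Audit-DTR` satisfies in every $M$*
$$R(T,M)=\tilde O\big(\min\{B,\ AT/B+\Gamma\rho T\}\big).$$

At $B=\sqrt{DT}$, unbiased data therefore reduce the regret bound by the factor $D/A$.

Both of our audits use the following variant of the identity test of Daskalakis et al. (2018). Fix $\delta=1/(T^2|\mathcal D_{\boldsymbol V}|)$, and let $\kappa(N)=c_0\sqrt N\log(1/\delta)$ for a large absolute constant $c_0$.

**Lemma 2.** *Consider $\ell$ i.i.d. trials and at most $N$ disjoint events, called cells, with unknown probabilities $p_i$. Given predictions $\hat p_i$ with $\sum_i\hat p_i\le1$ and a tolerance $\eta>0$, there is a test with these properties.*

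1. *If $|p_i-\hat p_i|\le\hat p_i\sqrt\eta/3$ for all $i$, it raises an alarm with probability at most $\delta$.*
2. *If $\sum_i(\sqrt{p_i}-\sqrt{\hat p_i})^2\ge\max\{\kappa(N)/\ell,\ \eta\sum_i\hat p_i\}$, it raises an alarm with probability at least $1-\delta$.*

## 3. Online Learning Algorithms

### 3.1. Auditing with a Causal Diagram

The *transition graph* has an arrow from each member of $\boldsymbol Z_k$ to $S_k$. The following quantity measures how much of a table the treatments can steer.

**Definition 3 (Control width).** Let $C_k$ be the minimum of $|\mathcal D_{\boldsymbol W}|$ over sets $\boldsymbol W$ that meet every directed path from $\boldsymbol X$ to $\boldsymbol Z_k$ in the transition graph, including paths of length zero. The control width is $C=\max_kC_k$.

Always $C\le\min\{|\mathcal D_{\boldsymbol X}|,D\}$. Alg. 2 samples a regime and then repeats it many times. Repetition concentrates the observations on few cells, where an identity test is efficient.

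> **Algorithm 2** `Diagram-Audit`$(\epsilon)$
>
> Let $J=\lceil\log_2(2mD/\epsilon)\rceil$. For each $k\le m$ and $p\in\{1,\frac12,\dots,2^{1-J}\}$:
> 1. Let $E_\sigma=\{\boldsymbol z_k:p/2<\hat P_\sigma(\boldsymbol z_k)\le p\}$ and $U=\bigcup_{\sigma\in\Pi_\epsilon}E_\sigma$. Skip this pair $(k,p)$ if $U$ is empty.
> 2. Choose a distribution $\xi$ on $\Pi_\epsilon$ maximizing $\sum_{\boldsymbol z\in U}\log\mu(\boldsymbol z)$, where $\mu(\boldsymbol z)=\xi\{\sigma:\boldsymbol z\in E_\sigma\}$.
> 3. Set $\eta=\epsilon^2/(16m^2J^2p|U|)$ and $\kappa=\kappa(2|\mathcal D_{S_k}|/p)$. Let $\bar\ell$ be the least of $1,2,4,\dots$ that is at least $\kappa/\eta$. Set $t=\bar\ell\lceil2\log(1/\delta)\rceil$.
> 4. For each $\ell\in\{1,2,4,\dots,\bar\ell\}$, repeat $t/\ell$ times: draw $\sigma\sim\xi$, run it for $\ell$ episodes, and test the cells $E_\sigma\times\mathcal D_{S_k}$ against $\hat P_\sigma$ with tolerance $\eta$.

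**Theorem 1.** *For every causal diagram, `Diagram-Audit` has cost $\sqrt{CD}$ and sensitivity $\tilde O(\sqrt C)$. With $B=\sqrt{DT}$, `Audit-DTR` therefore satisfies in every $M$*
$$R(T,M)=\tilde O\Big(\min\big\{\sqrt{DT},\ \sqrt{CT}+\sqrt C\rho T\big\}\Big).\tag{2}$$

For $T<D$, following $\hat\sigma$ throughout gives (2). The first term in (2) is the guarantee of `OFU-DTR`. At $\rho=0$, the second is the regret of a $C$-armed bandit with no covariates. For example, suppose $Y$ depends on three binary treatments and thirty binary covariates. Then $D=2^{34}$ and $C=8$, whatever the order of these variables and the confounding among them.

### 3.2. Auditing an Unrestricted Regime

We now impose no restriction beyond temporal order, and let $Y$ immediately follow $X_n$. Let $K_i=|\mathcal D_{X_i}|$. Let $N_i\ge1$ be the number of configurations of the covariates recorded after $X_{i-1}$ and before $X_i$. Subscript ranges denote products, so that $N_{(i,j]}=N_{i+1}\cdots N_j$, and empty products equal one. Thus $D=2K_{\le n}N_{\le n}$.

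**Definition 4 (Audit number).** The audit number is $A^*=W\lambda$, where
$$W=\max_{1\le j\le n}K_{\le j}N_{>j},\qquad\lambda=\min_{1\le j\le n}\frac{K_{>j}}{\sqrt{N_{>j}}}.$$
Let $a$ be the largest index attaining the minimum. Note that $\lambda\le1$.

The factor $W$ is the cost of locating a wrong entry by spot checks. The factor $\lambda$ is the saving from pooling weak evidence across many entries.

Write $h_i$ for a history just before $X_i$, and $\omega=(h_n,x_n,y)$ for a trajectory. Let $p(\cdot)$ and $\hat p(\cdot)$ be the true and predicted probabilities of their covariates under their treatments. The *local gap* of $x_i$ at $h_i$ is the loss in predicted optimal value from choosing $x_i$ there. Let $G(\omega)\le n$ be the sum of local gaps along $\omega$. By telescoping, $\hat\Delta(\sigma)=\hat E_\sigma[G]$.

Alg. 3 assigns a random treatment to each history and holds it fixed over an interval of episodes. Less likely histories get longer intervals, subject to nesting within the intervals of their prefixes.

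> **Algorithm 3** `Tree-Audit`$(\epsilon)$
>
> Set $F=W/N_{>a}$, $F_0=\max\{F,N_{\le a}\}$, $\alpha=F/F_0$ and $\kappa=\kappa(2N_{>a})$. Let $g$ range over $\epsilon,2\epsilon,4\epsilon,\dots$, up to the first value that is at least $n$. Let $J$ be the number of these values.
>
> For each $g$, set $\eta=\epsilon g/(160JK_{>a})$. Let $t$ be the least of $1,2,4,\dots$ that is at least $F_0\kappa/\eta$, and let $J'=1+\log_2t$. For each $b\in\{1,2,4,\dots,t\}$, run $\lceil(1+2n^2J')\log(1/\delta)\rceil$ independent rounds of $t$ episodes, as follows.
> 1. For $i\le a$, let $\ell(h_i)$ be the largest power of two not exceeding
> $$\min\Big\{t,\ \min_{j\le i}\,bN_{(j,a]}/\hat p(h_j)\Big\},$$
> where the $h_j$ are the prefixes of $h_i$ and $1/0=\infty$. For $i>a$, let $\ell(h_i)=\ell(h_a)$.
> 2. For each $h_i$, divide the round into consecutive intervals of length $\ell(h_i)$. Draw an independent uniform *proposal* in $\mathcal D_{X_i}$ for each interval. With each stage-one proposal, also toss a coin that succeeds with probability $\alpha$.
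> 3. In an episode whose coin succeeded, follow the proposals until the next one would bring the sum of local gaps above $g$. From that point on, and in all other episodes, follow $\hat\sigma$.
> 4. A *block* is a history $h_a$ with one of its intervals. For each block whose regime prescribes the treatments in $h_a$, test the $2N_{>a}$ trajectories that extend $h_a$ under that regime, against $\hat p$ and with tolerance $\eta$.

Interval lengths are powers of two that do not increase along a trajectory. All draws relevant to a block are therefore constant on its interval, and Lem. 2 applies in Step 4.

**Theorem 2.** *`Tree-Audit` has cost $A^*$ and sensitivity $\tilde O(\sqrt{K_{>a}})$. For $\sqrt{DT}\le B\le T$, `Audit-DTR` therefore satisfies in every $M$*
$$R(T,M)=\tilde O\Big(\min\big\{B,\ A^*T/B+\sqrt{K_{>a}}\,\rho T\big\}\Big).$$

When all $K_i=K$ and all $N_i=N$, the budget $B=\sqrt{DT}$ has order $(KN)^{n/2}\sqrt T$. There are three cases.

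| Covariate size | $A^*$ | Regret at $\rho=0$, up to logarithms |
|---|---|---|
| $N\le K$ | $K^n$ | $(K/N)^{n/2}\sqrt T$ |
| $K\le N\le K^2$ | $KN^{n-1}$ | $(N/K)^{n/2-1}\sqrt T$ |
| $N\ge K^2$ | $K^nN^{(n-1)/2}$ | $K^{n/2}\sqrt{T/N}$ |

For $K=N=k$ we have $a=n$, which gives the following.

**Corollary 1.** *With one $k$-valued covariate and one $k$-valued treatment at each of $n$ stages, a learner that does not know $\rho$ achieves*
$$R(T,M)=\tilde O\big(\min\{k^n\sqrt T,\ \sqrt T+\rho T\}\big).$$

## 4. The Price of Unknown Confounding

No learner can improve on the audit number. The lower bound holds even for a learner that knows $P$ exactly, and hence knows every sharp causal bound.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix any $(K_i,N_i)_{i\le n}$ and any $0<B\le cT\sqrt\lambda/(n\log D)$. There is an SCM $M_0$ with $\rho=0$ and a strictly positive observational distribution $P$ such that every learner with regret at most $B$ in all SCMs inducing $P$ satisfies*
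$$R(T,M_0)\ge\min\Big\{B,\ \frac{c\,A^*T}{n^2B\log D}\Big\}.$$

**Corollary 2.** *For unrestricted DTRs and $\sqrt{DT}\le B\le cT\sqrt\lambda/(n\log D)$, the best regret that can be guaranteed on unbiased data, subject to worst-case regret $\tilde O(B)$, is $\tilde\Theta(A^*T/B)$.*

Without covariates, $A^*=D/2$, and we recover the bandit impossibility. With a single stage, $A^*=K_1$, however many covariate values there are.

The proof of Thm. 3 uses only arrows into $Y$ and the confounder $X_n\leftrightarrow Y$, so it applies to every diagram containing these. It also shows that the cost in Thm. 1 cannot be lowered in general. For $n=2$, $N_1=1$ and $N_2\ge K_2^2$, we have $A^*=K_1K_2\sqrt{N_2}=\sqrt{CD/2}$.

## 5. Conclusion

Observational records can reduce the regret of learning a DTR exponentially even when their causal bounds are uninformative, because checking a prediction costs far less than learning a regime. We gave such a guarantee for every causal diagram and determined the optimal trade-off for unrestricted DTRs.

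Some questions remain open. We have not determined the optimal cost for each individual sparse diagram, nor the best coefficient of $\rho T$. Our bias is a uniform relative error, and an average measure would be preferable. The guarantees concern regret and not running time.

## Appendix A. Proofs of Results in Section 2

### Proof of Lemma 1

Let $\epsilon_l=2^{-l}$ and $L=\lceil\log_2(T/B)\rceil$, so that $B/(2T)<\epsilon_L\le B/T$. Every prediction is $\epsilon_0$-accurate.

Suppose the prediction is $\epsilon_i$-accurate for all $i\le l$. Given $\sigma$, take the largest $i\le l$ with $\sigma\in\Pi_{\epsilon_i}$. Either $i=l$ or $\hat\Delta(\sigma)>2\epsilon_i$. Hence
$$|V(\sigma)-\hat V(\sigma)|\le\max\{\epsilon_l,\hat\Delta(\sigma)/2\}.$$
Applying this to $\sigma$ and to an optimal regime gives
$$\max_{\sigma'}V(\sigma')-V(\sigma)\le2\epsilon_l+\tfrac32\hat\Delta(\sigma).\tag{3}$$

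Let $l^*\le L$ be the first level at which accuracy fails, with $l^*=\infty$ if there is none. By (3) and property (a), each audit $l\le l^*$ contributes regret
$$\tilde O\big(\epsilon_l\min\{D/\epsilon_l^2,T\}+A/\epsilon_l\big)=\tilde O\big(\sqrt{DT}+AT/B\big).$$
If $l^*=\infty$, Step 3 contributes at most $2\epsilon_LT\le2B$. Otherwise, by (b), audit $l^*$ finishes without an alarm with probability at most $1/T$, and this event contributes at most one. The run of `OFU-DTR` contributes $\tilde O(\sqrt{DT})$. Since $AT/B\le B$, the total is $\tilde O(B)$.

If $\rho>\epsilon_L/\Gamma$, then $B<2\Gamma\rho T$, and the second bound follows from the first. Suppose instead that $\rho\le\epsilon_L/\Gamma$. By (c), an alarm occurs with probability at most $L/T$. Every regime has $|V(\sigma)-\hat V(\sigma)|\le\rho/2$, so its true gap is at most $\hat\Delta(\sigma)+\rho$. By (a), the regret is at most $\tilde O(AT/B)+\rho T+L$. ∎

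### Proof of Lemma 2

Let $\tau=\max\{\kappa(N)/\ell,\ \eta\sum_i\hat p_i\}$. If $\ell<\kappa(N)/2$, the hypothesis of part 2 cannot hold, and the test never raises an alarm.

Otherwise let $r=\lceil4\log(1/\delta)\rceil$, and form $r$ pairs of disjoint groups of $\ell'=\lfloor\ell/(2r)\rfloor\ge\ell/(4r)$ trials. Put
$$\tau'=\ell'\tau\ge c_0\sqrt N/20,\qquad u_i=\ell'p_i,\qquad\hat u_i=\ell'\hat p_i,\qquad w_i=\hat u_i+N^{-1/2}.$$
From the cell counts $n_i,n_i'$ of one pair, compute
$$Z=\sum_i\frac{(n_i-\hat u_i)(n_i'-\hat u_i)}{w_i}.$$
Its mean is $\Phi=\sum_i(u_i-\hat u_i)^2/w_i$.

In part 1, $\Phi\le\tau'/9$. For part 2, note that $(\sqrt{u_i}-\sqrt{\hat u_i})^2$ is at most $2(u_i-\hat u_i)^2/w_i$ when $u_i+\hat u_i\ge N^{-1/2}$, and at most $N^{-1/2}$ otherwise. Thus $\tau'\le2\Phi+\sqrt N$, and $\Phi\ge\tau'/3$. In both cases $\Phi$ is at distance at least $\Psi/9$ from $2\tau'/9$, where $\Psi=\max\{\Phi,\tau'\}$.

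The covariance matrix of each count vector is dominated by $\operatorname{diag}(u)$. With $\nu^2=\sum_iu_i^2/w_i^2$, independence of the two groups gives $\operatorname{Var}Z\le2\Phi\nu+\nu^2$. By the triangle inequality,
$$\nu\le\sqrt N+(\Phi\sqrt N)^{1/2}\le2\Psi\sqrt{20/c_0}.$$
For large $c_0$, Chebyshev's inequality shows that comparing $Z$ with $2\tau'/9$ errs with probability at most $1/10$. The test takes the majority over the $r$ pairs. By Hoeffding's inequality, it errs with probability at most $e^{-0.32r}\le\delta$. ∎

## Appendix B. Proofs of Results in Section 3

In both audits, a bias of $\rho$ bounds the relative error of every tested cell by $\rho$. At most $T|\mathcal D_{\boldsymbol V}|$ tests finish within $T$ episodes. By Lem. 2, property (c) therefore holds whenever $9\rho^2$ is at most every tolerance $\eta$ in use.

### Proof of Theorem 1

We first show that
$$\sum_{\boldsymbol z_k}\max_\sigma\hat P_\sigma(\boldsymbol z_k)\le C.\tag{4}$$
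Realize the predicted model on the transition graph, with an independent noise for each covariate. Fix all the noises, and let $\boldsymbol W$ attain $C_k$. Tracing arrows backward from $\boldsymbol Z_k$ and stopping at $\boldsymbol W$, we reach no treatment outside $\boldsymbol W$. So the value of $\boldsymbol W$ determines $\boldsymbol Z_k$, and at most $C_k$ values of $\boldsymbol Z_k$ are attainable as $\boldsymbol x$ varies. For every $\sigma$, $\hat P_\sigma(\boldsymbol z_k)$ is at most the probability that $\boldsymbol z_k$ is attainable. Summing gives (4).

**Properties (a) and (c).** Fix $(k,p)$. By (4), $p|U|\le2C$. Hence $\eta\ge\epsilon^2/(32m^2J^2C)$, which gives sensitivity $\tilde O(\sqrt C)$. Also $|U|\le|\mathcal D_{\boldsymbol Z_k}|$, so $p|U|\le\sqrt{2Cp|\mathcal D_{\boldsymbol Z_k}|}$. It follows that
$$\kappa/\eta=\tilde O\Big(p|U|\sqrt{|\mathcal D_{S_k}|/p}\,\big/\epsilon^2\Big)=\tilde O\big(\sqrt{CD}/\epsilon^2\big).$$
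The whole list has length of this order, and each regime in it has $\hat\Delta\le4\epsilon$. This proves (a).

**Property (b).** Let $\sigma^*\in\Pi_\epsilon$ have value error above $\epsilon$. Let $e_k(\boldsymbol z)$ be the total variation distance between $\theta_k(\cdot\mid\boldsymbol z)$ and $\hat\theta_k(\cdot\mid\boldsymbol z)$. Coupling the two models until they first disagree gives
$$\epsilon<\sum_k\sum_{\boldsymbol z_k}\hat P_{\sigma^*}(\boldsymbol z_k)e_k(\boldsymbol z_k).$$
Terms with $\hat P_{\sigma^*}(\boldsymbol z_k)\le2^{-J}$ contribute at most $\epsilon/2$. So for some pair $(k,p)$, which we now fix,
$$p\sum_{\boldsymbol z\in E_{\sigma^*}}e_k(\boldsymbol z)\ge\frac{\epsilon}{2mJ}.$$
The derivative of the objective in Step 2 toward $\sigma^*$ is nonpositive, so $\sum_{\boldsymbol z\in E_{\sigma^*}}1/\mu(\boldsymbol z)\le|U|$. By Cauchy–Schwarz,
$$\frac{\epsilon^2}{4m^2J^2}\le p^2|U|\sum_{\boldsymbol z\in U}\mu(\boldsymbol z)e_k(\boldsymbol z)^2.\tag{5}$$

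Let $H_\sigma$ be the sum in part 2 of Lem. 2 for the cells tested under $\sigma$. Fix $\boldsymbol z\in E_\sigma$, and put $u=P_\sigma(\boldsymbol z)$, $\hat u=\hat P_\sigma(\boldsymbol z)$ and $\gamma=\sum_s\sqrt{\theta_k(s\mid\boldsymbol z)\hat\theta_k(s\mid\boldsymbol z)}$. The contribution of $\boldsymbol z$ to $H_\sigma$ is
$$u+\hat u-2\gamma\sqrt{u\hat u}\ \ge\ \hat u(1-\gamma^2)\ \ge\ \hat u\,e_k(\boldsymbol z)^2.$$
Since $\hat u>p/2$, (5) gives $E_{\sigma\sim\xi}H_\sigma\ge2\eta$.

Call a run of length $\ell$ *effective* if $H_\sigma\ge\max\{\kappa/\ell,\eta\}$. If $H_\sigma\ge\eta$, one of the lengths in Step 4 lies in $[\kappa/H_\sigma,2\kappa/H_\sigma)$. The expected number of effective runs is therefore at least
$$\frac t{2\kappa}E\big[H_\sigma I_{\{H_\sigma\ge\eta\}}\big]\ge\frac{t\eta}{2\kappa}\ge\log(1/\delta).$$
The draws are independent, so there is no effective run with probability at most $\delta$. By Lem. 2, an alarm occurs with probability at least $1-2\delta\ge1-1/T$. Lem. 1 now gives (2). ∎

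### Proof of Theorem 2

**Properties (a) and (c).** We have
$$FK_{>a}\sqrt{N_{>a}}=A^*,\qquad F_0K_{>a}\sqrt{N_{>a}}=\lambda\max\{W,N_{\le n}\}\le D.$$
In particular $1\le A^*\le D$, and each round has length $\tilde O(D/\epsilon^2)$. Each episode has expected $\hat\Delta$ at most $\alpha g$, so a round contributes at most $t\alpha g=\tilde O(A^*/\epsilon)$. There are $\tilde O(1)$ rounds, which proves (a). Finally, $\eta\ge\epsilon^2/(160JK_{>a})$ gives the stated sensitivity.

For property (b), fix $\sigma\in\Pi_\epsilon$ with value error above $\epsilon$. From now on, all histories, trajectories and blocks are those consistent with $\sigma$.

**Choosing $g$.** Let $r(\omega)=(1-p(\omega)/\hat p(\omega))_+$, with $r=0$ where $\hat p=0$. Then $\hat E_\sigma[r]$ is the total variation distance between the true and predicted trajectories, so it exceeds $\epsilon$. Also $\hat E_\sigma[G+\epsilon]\le5\epsilon$. By Cauchy–Schwarz,
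$$\hat E_\sigma\big[r^2/(G+\epsilon)\big]\ge\epsilon/5.$$
Since $1/(G+\epsilon)\le\sum_g(2/g)I_{\{G\le g\}}$, some $g$ satisfies $\hat E_\sigma[r^2I_{\{G\le g\}}]\ge\epsilon g/(10J)$. Fix this $g$ and define
$$w(\omega)=\tfrac14\hat p(\omega)r(\omega)^2I_{\{G(\omega)\le g\}}.$$
Then
$$w(\omega)\le\big(\sqrt{p(\omega)}-\sqrt{\hat p(\omega)}\big)^2,\qquad\sum_\omega w(\omega)\ge4\eta K_{>a}.\tag{6}$$

For a block at $h_a$, let $Z$ be the sum of $w(\omega)$ over the trajectories that extend $h_a$ and agree with the block's proposals at all stages after $a$. The block is *heavy* if
$$Z\ge\max\{\kappa/\ell(h_a),\ \eta\hat p(h_a)\}.$$
It is *open* if its coin succeeded and its proposals at stages $1,\dots,a$ agree with $\sigma$.

In an open block, every trajectory contributing to $Z$ has $G\le g$, and so is a tested cell. By (6) and Lem. 2, an open heavy block raises an alarm with probability at least $1-\delta$. It remains to find such a block.

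**Choosing $b$.** The law of $Z$ depends only on $h_a$. Write $Z_{h_a}$ for a variable with this law. Then $Z_{h_a}\le\hat p(h_a)$. Each trajectory agrees with the later proposals with probability $1/K_{>a}$, so (6) gives $\sum_{h_a}EZ_{h_a}\ge4\eta$.

As $b$ varies, $\ell(h_a)$ takes every power of two between its value at $b=1$ and $t$. Its value at $b=1$ is at most $1/\hat p(h_a)$. So for every number $z$ with $\kappa/t\le z\le\hat p(h_a)$, some $b$ gives $\ell(h_a)\in[\kappa/z,2\kappa/z)$.

There are $t/\ell(h_a)$ blocks at $h_a$. If $\Lambda_b$ is the expected number of heavy blocks in a round with parameter $b$, then
$$\sum_b\Lambda_b\ \ge\ \frac t{2\kappa}\sum_{h_a}E\Big[Z_{h_a}-\frac\kappa t-\eta\hat p(h_a)\Big]\ \ge\ \frac t{2\kappa}(4\eta-\eta-\eta)\ \ge\ F_0.$$
Here we used $N_{\le a}\kappa/t\le\eta$. Fix $b$ with $\Lambda:=\Lambda_b\ge F_0/J'$.

**Counting blocks that share a proposal.** Fix one proposal at a history $h_i$ with $i\le a$. For $h_a$ extending $h_i$, Step 1 gives
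$$\frac1{\ell(h_a)}\le\frac1{\ell(h_i)}+\sum_{j=i+1}^a\frac{2\hat p(h_j)}{bN_{(j,a]}}.$$
Each $h_j$ has $N_{(j,a]}$ extensions to stage $a$. For fixed $j$, the values $\hat p(h_j)$ over extensions of $h_i$ sum to $\hat p(h_i)$. The number of blocks using this proposal is therefore
$$\sum_{h_a}\frac{\ell(h_i)}{\ell(h_a)}\le N_{(i,a]}+2(a-i)\frac{\ell(h_i)\hat p(h_i)}b\le2nN_{(i,a]}.\tag{7}$$

**The second moment.** Let $\Xi$ be the number of open heavy blocks in a round. Each block is open with probability $\pi=\alpha/K_{\le a}$. The events that distinct blocks are heavy depend on disjoint draws, and none of those draws affects which blocks are open. Hence $E\Xi=\pi\Lambda$.

Two blocks that share no proposal are both open with probability $\pi^2$. If their last shared proposal is at stage $i$, they share all earlier ones, and both are open with probability $\pi^2K_{\le i}/\alpha$. The case $i=a$ covers a block paired with itself. By (7) and $K_{\le i}N_{(i,a]}\le F$,
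$$E\Xi^2\le\pi^2\Big(\Lambda^2+\frac{2n\Lambda}\alpha\sum_{i\le a}K_{\le i}N_{(i,a]}\Big)\le\pi^2\big(\Lambda^2+2n^2\Lambda F_0\big).$$
Thus
$$\Pr(\Xi>0)\ge\frac{(E\Xi)^2}{E\Xi^2}\ge\frac1{1+2n^2J'}.$$
The repeated rounds contain an open heavy block with probability at least $1-\delta$. An alarm therefore occurs with probability at least $1-2\delta$, which proves (b). Lem. 1 completes the proof. ∎

## Appendix C. Proofs of Results in Section 4

### Proof of Theorem 3

Let $j$ attain $W$. Call a value of $(X_1,\dots,X_j)$ an *arm*, and call one arm *safe*. For a small absolute constant $c_1$, set
$$\Delta=\frac{16B}T,\qquad\beta=\frac{c_1}{n^2\log(16D)},\qquad t=\Big\lfloor\frac{\beta\lambda N_{>j}}{\Delta^2}\Big\rfloor.$$
For $c$ small enough, the assumption on $B$ gives $\Delta\le1/8$ and $\beta\lambda/\Delta^2\ge3\log(8D)$.

**The models.** In $M_0$, all covariates and all of the physician's treatments are independent and uniform. The mean of $Y$ is $\frac12+\Delta$ on the safe arm and $\frac12$ elsewhere. Thus $P$ is positive and $\rho=0$.

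An alternative is specified by another arm $b$ and a hidden rule $\phi$. The rule assigns a treatment to each history $h_i$ with $i>j$, where histories now include only the variables after $X_j$. Define
$$f=\psi_{\phi(h_n)}(x_n)\prod_{j<i<n}I_{\{x_i=\phi(h_i)\}},\qquad\psi_{x'}(x)=\frac{K_nI_{\{x=x'\}}-1}{K_n-1}.$$
If $j=n$, set $f=1$.

Let $U$ be the uniform exogenous variable giving the physician's choice of $X_n$. The model $M_{b,\phi}$ agrees with $M_0$, except that on arm $b$ the mean of $Y$ is
$$\frac12+2\Delta f\cdot\frac{K_n}{K_n-1}I_{\{U\ne x_n\}}.$$
Without intervention $U=X_n$, so this model induces $P$. Under intervention $U$ is unobserved and independent of the history, so the mean is $\frac12+2\Delta f$. The optimal value is $\frac12+2\Delta$, and each use of the safe arm costs $\Delta$.

Draw the entries of $\phi$ independently and uniformly. Let $L$ be the likelihood ratio of the learner's observations under this mixture against $M_0$.

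**Lemma 3.** *For every learner, with $M_0$-probability at least $3/4$, we have $L\ge1/e$ throughout the first $t$ uses of arm $b$.*

*Proof.* Draw in advance the covariates that follow $X_j$ in these $t$ uses. By a Chernoff bound, with probability at least $7/8$ each of the $N_{>j}$ sequences occurs at most $2\beta\lambda/\Delta^2$ times. Condition on draws with this property. The signs $\zeta=2Y-1$ on arm $b$ remain independent and uniform.

Call $(h_i,x)$ a *branch* of level $i$, and regard the arm itself as the branch of level $j$. Define
$$L(h_n,x)=\prod_{\text{episodes at }h_n}\big(1+4\Delta\zeta\,\psi_x(x_n)\big),\qquad L(h_i)=\frac1{K_i}\sum_xL(h_i,x).$$
For a branch $v$ of level $i<n$, let $L(v)$ be the product of $L(h_{i+1})$ over its extensions. The entries of $\phi$ are independent, so $L$ is the value at the level-$j$ branch. If $j=n$, there is a single branch, of level $n$, with $L=\prod(1+4\Delta\zeta)$.

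Stop after the first use at which $|\log L(v)|>\sqrt\lambda$ for a branch of level $n$, or $|\log L(v)|>1/n$ for a branch of lower level. Each use multiplies $L(v)$ by $1+\zeta u$, where the coefficient $u$ is determined before $\zeta$ is observed. We bound these coefficients up to and including the stopping time.

At level $n$, $|u|\le4\Delta$, and $u\ne0$ at most $2\beta\lambda/\Delta^2$ times. Hence $\sum u^2\le32\beta\lambda$.

At level $i<n$, only episodes through $v$ matter. For such an episode, let $w_l=L(h_l,x_l)/\sum_xL(h_l,x)$. The recursion gives
$$u=4\Delta\,\frac{K_nw_n-1}{K_n-1}\prod_{i<l<n}w_l.$$
Before stopping, $w_l\le e^{2/n}/K_l$ for $l<n$, and $|K_nw_n-1|\le e^{2\sqrt\lambda}-1\le7\sqrt\lambda$. Thus
$$|u|\le56e^2\Delta\sqrt\lambda/K_{>i}.$$
At most $2\beta\lambda N_{>i}/\Delta^2$ episodes pass through $v$. For an absolute constant $c_2$, the definition of $\lambda$ now gives
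$$\sum u^2\le c_2\beta\,\frac{\lambda^2N_{>i}}{K_{>i}^2}\le c_2\beta.$$

At every level $|u|\le4\Delta\le1/2$, so $|\log(1+\zeta u)-\zeta u|\le u^2$. For small $c_1$, the sum $\sum u^2$ is at most half of the branch's threshold. By the maximal Azuma inequality for predictable coefficients, a given branch crosses its threshold by the stopping time with probability at most $2e^{-1/(256\beta)}$ at level $n$, and at most $2e^{-1/(8c_2n^2\beta)}$ at lower levels.

For small $c_1$, both probabilities are at most $1/(8D)$. There are at most $D$ branches, so the process stops with probability at most $1/8$. If it does not stop, then $|\log L|\le1$ throughout. ∎

**Completing the proof.** Let $T_b$ be the number of uses of arm $b$. Then $R(T,M_0)=\Delta\sum_bE_{M_0}T_b$, where the sum excludes the safe arm. Suppose that
$$R(T,M_0)<\frac\Delta8\min\{(K_{\le j}-1)t,\ T\}.$$
By Markov's inequality, some arm $b$ other than the safe one has $T_b\le t$ with probability at least $7/8$. Likewise, the safe arm is used at least $T/2$ times with probability at least $3/4$.

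Combine these events with Lem. 3. With $M_0$-probability at least $3/8$, the safe arm is used at least $T/2$ times and the final likelihood ratio is at least $1/e$. This event has probability at least $3/(8e)>1/8$ under the mixture. Some $M_{b,\phi}$ then has regret greater than $\Delta T/16=B$, a contradiction.

Finally, $K_{\le j}-1\ge K_{\le j}/2$ and $t\ge\beta\lambda N_{>j}/(2\Delta^2)$. Therefore
$$R(T,M_0)\ge\min\Big\{\frac{\beta A^*}{32\Delta},\ 2B\Big\}=\min\Big\{\frac{\beta A^*T}{512B},\ 2B\Big\},$$
which proves Thm. 3. ∎

### Proof of Corollary 2

Thm. 2 gives the upper bound. For the lower bound, consider a learner with worst-case regret $B'=\tilde O(B)$, where we may assume $B'\ge B$. Since $B'^2\ge DT\ge A^*T$, Thm. 3 with budget $B'$ gives regret $\tilde\Omega(A^*T/B)$ in $M_0$. This requires $B'$ to lie in the range of Thm. 3, so the upper end of the range in Corol. 2 is understood up to the same logarithmic factors. ∎
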